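# Exact approximation thresholds for the alignment problem in one dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The alignment problem of McDaniel, Mikler, Tiwari and Patterson asks for one contiguous partition that is close to each of $k$ given partitions into $m$ supports, each given partition having its own populations. The 1-dimensional case was reported to be solvable in polynomial time. We show that it is NP-hard and, assuming P $\ne$ NP, determine how well it can be approximated when $k$ is part of the input. If the output may have any number of supports, and these are paired optimally with the given ones, then the best polynomial-time ratio is exactly $m$ for every fixed $m\ge2$, and is $(1+o(1))\ln k/\ln\ln k$ for unbounded $m$. If supports must instead be paired from left to right, then the best constant ratio for unbounded $m$ is exactly 2.

## 1 Introduction

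We study how to reconcile several partitions of a row of spatial units into intervals, called *supports*. Figure 1 shows three such partitions, or *collections*, on six units of population 1. Units are moved between supports until all collections agree, and the common result is an *alignment*. The alignment $\mathcal A$ in the figure moves 2, 1 and 2 people in the three collections. Taking $\mathcal C_2$ as the alignment moves 1, 0 and 3 people, which is fewer in total but more in the worst collection.

| unit | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\mathcal C_1$ | ● | ○ | ○ | ○ | ○ | ○ |
| $\mathcal C_2$ | ● | ● | ○ | ○ | ○ | ○ |
| $\mathcal C_3$ | ● | ● | ● | ● | ● | ○ |
| $\mathcal A$ | ● | ● | ● | ○ | ○ | ○ |

*Figure 1: Three collections of two supports, and an alignment.*

McDaniel, Mikler, Tiwari and Patterson [12] introduced the problem of minimizing the cost to the worst collection. Their application is merging disease maps for different age strata, so each collection has its own populations. They prove NP-hardness in two dimensions, and state that a scan solves the 1-dimensional case in time $O(kmn)$. That scan, however, places each boundary where the *total* cost is least, and in Figure 1 it returns $\mathcal C_2$. We show that no polynomial-time repair is possible unless P = NP, and we find the best ratios that can be guaranteed instead.

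Let $U=\{1,\dots,n\}$. *Gap* $e$ lies between units $e$ and $e+1$, and is *inside* any interval that contains both. The *separators* of a partition into intervals are the gaps between its parts. We call the supports of an alignment *blocks*, to distinguish them from the given supports.

When a collection $\mathcal C$ is transformed into $\mathcal A$, some units of each support stay where they are. A *retained family* consists of a possibly empty interval $R_s\subseteq s$ for every $s\in\mathcal C$, such that each nonempty $R_s$ lies in a single block of $\mathcal A$, and no two lie in the same block. Its *loss* is $\sum_s p_{\mathcal C}(s\setminus R_s)$, where $p_{\mathcal C}$ denotes population in $\mathcal C$. The *weighted distance* $d_w(\mathcal C,\mathcal A)$ is the least loss of a retained family. Equivalently, it is $p_{\mathcal C}(U)$ minus the largest total overlap of a matching between supports and blocks. This is the weighted form of the partition distance [8].

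**Problem 1** (The Alignment Problem [12], in one dimension).

**Input**: Collections $\mathcal C_1,\dots,\mathcal C_k$, each a partition of $U$ into $m\ge2$ intervals, with populations $p_{\mathcal C_i}:U\to\mathbb Z_{\ge0}$.

**Output**: A partition $\mathcal A$ of $U$ into intervals whose *cost* $\max_i d_w(\mathcal C_i,\mathcal A)$ is minimum.

We write OPT for the minimum cost. As in the introduction of [12], an alignment may contain new supports, so the number of blocks is unrestricted. That paper gives no formula for the distance. It pairs supports by a maximum weight matching in its Section 4, and from left to right in its Section 2. Problem 1 uses matching, and we treat the left-to-right rule separately.

In Section 2, we approximate Problem 1 within $m$ and within $(1+o(1))\ln k/\ln\ln k$. In Section 3, we prove that, unless P = NP, the first ratio is optimal for every fixed $m\ge2$, and the second is optimal for unbounded $m$, including its leading constant. In Section 4, we show that the threshold under the left-to-right rule is 2. These thresholds concern unbounded $k$ and populations that differ between collections. Section 5 lists open questions.

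## 2 Tractability results

Aggregating interval partitions under a sum of pairwise disagreements can be done exactly by dynamic programming [13]. For the maximum in Problem 1, we give two approximation algorithms. Both are deterministic and run in time polynomial in the input length, with no parameter fixed.

### 2.1 A ratio equal to the number of supports

**Theorem 1.** *Problem 1 has a polynomial-time $m$-approximation algorithm.*

The algorithm discards intervals that some collection cannot tolerate within one block, in the manner of arc consistency [11]. It then finds a coarse alignment in which every short run of separators is tolerable. We need the following subroutine.

**Lemma 1.** *Given a collection $\mathcal C$ and a family $\mathcal J$ of intervals, the minimum of $d_w(\mathcal C,\mathcal P)$ over alignments $\mathcal P$ with all blocks in $\mathcal J$ can be computed in polynomial time. One may also require that given gaps be separators, or that a given interval lie in one block.*

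*Proof.* Number the supports $s_1,\dots,s_m$ from left to right. Let $F(u,i)$ be the largest population retained from $s_1,\dots,s_i$ when $\{1,\dots,u\}$ is partitioned into members of $\mathcal J$, or $-\infty$ if there is no such partition. Then $F(0,i)=0$. Retained intervals appear in the same order as their supports and their blocks. Hence $F(u,i)$ is the maximum of $F(u,i-1)$ and of
$$F(v,i),\qquad F(v,i-1)+p_{\mathcal C}(B\cap s_i)$$
over all $B=\{v+1,\dots,u\}\in\mathcal J$, omitting the terms with $i-1$ when $i=0$. The answer is $p_{\mathcal C}(U)-F(n,m)$.

To force a separator, remove from $\mathcal J$ the intervals with that gap inside. To keep an interval in one block, remove those that meet it without containing it. ∎

*Proof of Theorem 1.* We give a procedure that takes an integer $D\ge0$ and either fails or returns an alignment of cost at most $mD$. It does not fail if $D\ge\mathrm{OPT}$. Binary search finds a successful $D$ such that $D=0$ or $D-1$ fails. Then $D\le\mathrm{OPT}$, which proves the theorem.

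**The procedure.** Let $\mathcal I$ initially contain all nonempty intervals. A *witness* for $\mathcal C$ is an alignment $\mathcal P$ with all blocks in the current $\mathcal I$ and $d_w(\mathcal C,\mathcal P)\le D$. As long as there are $I\in\mathcal I$ and a collection $\mathcal C$ such that no witness for $\mathcal C$ has $I$ in one block, delete $I$.

From now on, $\mathcal I$ is the final family. It is closed under nonempty subintervals, because the final witnesses for $I$ protect every subinterval of $I$ throughout the process. The procedure returns any alignment $\mathcal A$ with the following properties, and fails if there is none.

1. Every block belongs to $\mathcal I$.
2. No union of two adjacent blocks belongs to $\mathcal I$.
3. For every set $Z$ of at most eight consecutive separators of $\mathcal A$, every collection has a witness whose separators include $Z$.

By Lemma 1, the deletions and each of these tests take polynomial time. Each test involves only a bounded number of consecutive separators and the ends of $U$. So $\mathcal A$ can be found by a left-to-right dynamic program that remembers the last eight separators.

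Suppose that $D\ge\mathrm{OPT}$. An optimal alignment $\mathcal A^*$ is initially a witness for every collection, so by induction none of its blocks is ever deleted. Starting from $\mathcal A^*$, repeatedly merge two adjacent blocks whose union is in $\mathcal I$. The result has properties 1 and 2, and $\mathcal A^*$ is a witness for property 3. Thus the procedure succeeds.

**Unavoidable loss.** Let $\mathcal A$ be any returned alignment, fix $\mathcal C$, and write $p=p_{\mathcal C}$. All singletons belong to $\mathcal I$, by property 1 and closure. For each support $s$, choose an interval $I_s\subseteq s$ in $\mathcal I$ of largest population. For sets $Q$ of supports, put
$$\beta_s=p(s\setminus I_s),\qquad \beta(Q)=\sum_{s\in Q}\beta_s,\qquad \sigma=D-\beta(\mathcal C).$$
Take any witness for $\mathcal C$ and an optimal retained family $(R_s)$ for it, and let $\ell_s=p(s\setminus R_s)$. Each $R_s$ is empty or in $\mathcal I$, so $\ell_s\ge\beta_s$. Since $\sum_s\ell_s\le D$, we get $\sigma\ge0$ and
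$$\sum_{s\in Q}\ell_s\le\sigma+\beta(Q)\qquad\text{for every }Q\subseteq\mathcal C.\tag{1}$$

**Loss from splitting.** By property 2 and closure, an interval of $\mathcal I$ meets at most three blocks of $\mathcal A$. Assign each support $s$ to a block $B$ that maximizes $p(B\cap I_s)$ among the blocks meeting $I_s$. Fix a block $B$ whose set $Q$ of assigned supports is nonempty. Let $W$ be the union of $B$ and the four nearest blocks on each side, or as many as exist. Let $Z$ be the set of at most eight separators inside $W$.

Take the witness for $Z$ given by property 3, with retained intervals $R_s$ and losses $\ell_s$. For $s\in Q$, the interval $R_s\cap I_s$ lies in $W$ and has no gap of $Z$ inside. It therefore lies in one block of $\mathcal A$. By the choice of $B$,
$$p(s\setminus B)\le p(s)-p(R_s\cap I_s)\le\ell_s+\beta_s.\tag{2}$$
By (1), these quantities sum to at most $\sigma+2\beta(Q)$.

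**Loss from merging.** Only one support of $Q$ can retain units in $B$. Since $B\in\mathcal I$, there is a second witness with $B$ in one block. Let $R'_s$ and $\ell'_s$ be its retained intervals and losses. At most one $R'_s$ meets $B$. So we can choose $s_0\in Q$ with $R'_s\cap B=\emptyset$, and hence $p(s\cap B)\le\ell'_s$, for all $s\in Q\setminus\{s_0\}$.

Retain $s_0\cap B$, and nothing from the other supports of $Q$. If $|Q|=1$, the loss on $Q$ is at most $\sigma+2\beta(Q)$. If $|Q|\ge2$, then (1), applied to the second witness, bounds it by $2\sigma+3\beta(Q)$. Summing over blocks gives
$$d_w(\mathcal C,\mathcal A)\le m\sigma+3\beta(\mathcal C),$$
which is at most $mD$ when $m\ge3$.

**Two supports.** Let $m=2$. If the supports are assigned to different blocks, the loss is at most $2\sigma+2\beta(\mathcal C)=2D$. Otherwise $Q=\{s_0,s\}$. Retain $s_0\cap B$, which loses at most $\ell_{s_0}+\ell'_{s_0}$ by (2). For $s$ there are two cases.

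- If $R'_s\cap I_s=\emptyset$, retain nothing. The loss is $p(s)\le\ell'_s+\beta_s\le\ell'_s+\ell_s$.
- Otherwise $R'_s\subseteq W$, because $R'_s$ meets $I_s$, $I_s$ meets $B$, and each of the two intervals meets at most three blocks. Thus $R_s\cap R'_s$ lies in one block of $\mathcal A$ and is disjoint from $B$. Retaining it loses at most $\ell_s+\ell'_s$.

The total is at most the sum of the losses of the two witnesses, which is at most $2D$. ∎

### 2.2 A ratio that depends only on the number of collections

**Theorem 2.** *Problem 1 has a polynomial-time approximation algorithm with ratio $(1+o(1))\ln k/\ln\ln k$, where $o(1)$ tends to zero as $k\to\infty$, uniformly in $m$ and $n$.*

We reduce the task to choosing one separator from each of several disjoint strips. These choices use a random radius, as in cut problems [2]. We analyze them as Kasperski, Kurpisz and Zieliński [10] analyze representatives selection, with Raghavan's derandomization [14].

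*Proof.* Theorem 1 handles $\mathrm{OPT}=0$, so assume $\mathrm{OPT}\ge1$. For an integer $D\ge1$, call a gap *forbidden* if it is inside a support, of some collection, that has population greater than $D$ on each side of it. Consider the following linear system. Its variables lie in $[0,1]$, and are $y_{\mathcal C}(u)$ and $\delta(u,v)=\delta(v,u)$, with $\delta(u,u)=0$.
$$
\begin{aligned}
&\max\{\delta(u,v),\delta(v,w)\}\le\delta(u,w)\le\delta(u,v)+\delta(v,w)&&\text{for }u\le v\le w,\\
&\delta(e,e+1)=0&&\text{for forbidden }e,\\
&\delta(u,v)\le y_{\mathcal C}(u)+y_{\mathcal C}(v)&&\text{for }u,v\text{ in one support of }\mathcal C,\\
&1-\delta(u,v)\le y_{\mathcal C}(u)+y_{\mathcal C}(v)&&\text{for }u,v\text{ in different supports of }\mathcal C,\\
&\textstyle\sum_u p_{\mathcal C}(u)\,y_{\mathcal C}(u)\le D&&\text{for every }\mathcal C.
\end{aligned}
$$
It is feasible for $D\ge\mathrm{OPT}$: let $\delta$ indicate the pairs separated by an optimal alignment, and let $y_{\mathcal C}$ indicate the units not retained. Find the least feasible $D\ge1$ by binary search, and fix a solution.

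**Rounding.** Let $a_0=1$. Let $a_{i+1}$ be the first unit $u>a_i$ with $\delta(a_i,u)\ge1/4$, as long as there is one. Call these units *anchors*. The gaps between $a_i$ and $a_{i+1}$ form *strip* $i$. Independently in each strip choose one gap $e_i$, with
$$\Pr[e_i=e]=\min\{1,4\delta(a_i,e+1)\}-\min\{1,4\delta(a_i,e)\}.$$
These numbers are nonnegative and sum to 1. By telescoping and the first constraint,
$$\Pr[e_i\text{ lies between }u\text{ and }v]\le4\delta(u,v).\tag{3}$$
In particular, $e_i$ is never forbidden. Call a gap $e$ *wide* if $\delta(e,e+1)\ge1/4$. The separators of $\mathcal A$ are the chosen gaps and all wide gaps.

Fix $\mathcal C$ and write $y=y_{\mathcal C}$. Call a unit *good* if $y(u)<1/8$. The other units have total population at most $8D$.

**Claim.** *Let $u<v$ be good. If they lie in different supports, then $\mathcal A$ separates them. If they lie in one support, then no wide gap lies between them, and the expected number of separators between them is at most $8(y(u)+y(v))$.*

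In the first case, $\delta(u,v)>3/4$. Suppose that $\mathcal A$ does not separate them. Then neither a wide gap nor a whole strip lies between them, so $(u,v]$ contains at most one anchor. If it contains none, then $\delta(u,v)<1/4$. If it contains an anchor $a$, then
$$\delta(u,v)\le\delta(u,a-1)+\delta(a-1,a)+\delta(a,v)<3/4.$$
Both are contradictions. In the second case, $\delta(u,v)<1/4$, so again neither a wide gap nor a whole strip lies between the units. The gaps between them thus meet at most two strips, and (3) proves the claim.

**Cost.** For a gap $e$ inside a support $s$, let $c_{\mathcal C}(e)$ be the smaller of the populations of good units of $s$ on the two sides of $e$. For other gaps, let $c_{\mathcal C}(e)=0$. Wide gaps have $c_{\mathcal C}(e)=0$, and chosen gaps have $c_{\mathcal C}(e)\le D$.

In each support that has good units, take a weighted median of them. Retain the interval spanned by the good units of the support that lie in the median's block. By the claim, different supports use different blocks. The good population cut off on either side of the median is at most half of the support's good population. It therefore equals $c_{\mathcal C}(e)$ for the separator $e$ that cuts it off. Thus
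$$d_w(\mathcal C,\mathcal A)\le8D+\sum_i c_{\mathcal C}(e_i).\tag{4}$$

To bound the expectation, let $o_s$ be a good unit of $s$ with least $y$-value. For $e$ inside $s$, the value $c_{\mathcal C}(e)$ is at most the good population of $s$ that $e$ separates from $o_s$. The expected number of separators between a good $u\in s$ and $o_s$ is at most $16y(u)$. Hence $\mathbb E\sum_i c_{\mathcal C}(e_i)\le16D$.

For an integer $\lambda\ge2$, put
$$\Phi=\sum_{\mathcal C}\prod_i\Bigl(1+(\lambda-1)\frac{c_{\mathcal C}(e_i)}{D}\Bigr).$$
By independence, $\mathbb E\,\Phi\le k\exp(16\lambda)$. The conditional expectations of $\Phi$ are rational and computable in polynomial time. So we can fix the $e_i$ one at a time to obtain $\Phi\le k\exp(16\lambda)$. Since $\lambda^x\le1+(\lambda-1)x$ on $[0,1]$, inequality (4) gives
$$d_w(\mathcal C,\mathcal A)\le\Bigl(8+\frac{\ln k+16\lambda}{\ln\lambda}\Bigr)D\qquad\text{for every }\mathcal C.$$
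Take $\lambda=\lceil\ln k/\ln\ln k\rceil$ for $k\ge3$, and $\lambda=2$ otherwise. ∎

## 3 Hardness results

We now show that neither algorithm can be improved.

**Theorem 3.** *The following hold for Problem 1, with $k$ part of the input.*

*(a) For every fixed $m\ge2$, it is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}\ge m$, even with populations in $\{0,1,m\}$.*

*(b) If $m$ is also part of the input, then for every $\varepsilon>0$ it is NP-hard to approximate OPT within $(1-\varepsilon)\ln k/\ln\ln k$. This remains true if the output is limited to $m$ blocks.*

*With positive, polynomially bounded populations, (b) still holds, and approximation within $m-\varepsilon$ is NP-hard for every fixed $m\ge2$ and $\varepsilon>0$.*

*Proof.* We pass through a restricted form of min–max representatives selection [5].

**Problem 2** (The Restricted Selection Problem).

**Input**: Disjoint *groups* of $q$ items each, and sets of items called *scenarios*. Each scenario contains at most one item of each group.

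**Output**: A *selection* of one item from each group that minimizes the *load*, the largest number of selected items in a scenario.

The limit of one item per group is what lets us place an instance on a line. Kasperski, Kurpisz and Zieliński [10] rule out ratio $O(\log^{1-\varepsilon}K)$ for representatives selection with $K$ scenarios, unless NP has quasi-polynomial-time algorithms. They list all tuples of conflicting labels as scenarios. A polynomial-time reduction with the right constant needs far fewer. Like them, we start from the following problem.

**Problem 3** (The Label Cover Problem).

**Input**: A bipartite multigraph with sides $L$ and $V$, a probability distribution on its edges, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e$.

**Output**: The *value*, which is the maximum over labelings $\psi:L\cup V\to\Sigma$ of the probability that a random edge $e=(x,v)$ satisfies $\pi_e(\psi(x))=\psi(v)$.

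Dinur and Steurer [4, Corollary 1.4, with $c=2$] prove that, for instances of size $N$ with $|\Sigma|\le N$, it is NP-hard to distinguish value 1 from value at most $1/(\log N)^2$. We may assume that $N$ is large, that all edges have positive probability, and that no vertex is isolated.

**Claim 1.** *Let $2\le t\le\ln N$ be an integer and let $T=(1200t)^t$. In time polynomial in $N$ and $T$, one can build an instance of Problem 2 with at least $N$ groups, and at most $N^{18}T$ groups and scenarios together, such that:*

- *if the value is 1, some selection has load at most 1;*
- *if the value is at most $1/(\log N)^2$, every selection has load at least $t$.*

As in Feige's partition systems [6], a scenario distributes the labels of a vertex of $V$ among several of its neighbors. Hashing keeps the number of scenarios small. To respect the limit of one item per group, we make many copies of each vertex of $L$ and spread its labels over the copies by an affine map.

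**Construction.** Choose a prime $q$ with $N^2\le q\le2N^2$. Regard $\Sigma$ as a subset of $\mathbb F_q$, and fix distinct elements $\bot_1,\dots,\bot_{6t}$ outside $\Sigma$. For each $v\in V$, list edges $e(v,z)$ at $v$, indexed by $z\in\mathbb F_q$. In this list, an edge with conditional probability $\mu$ given $v$ appears $\lfloor q\mu\rfloor$ or $\lceil q\mu\rceil$ times. For uniform $z$, the distribution of $e(v,z)$ is within total variation distance $N/q\le1/N$ of the conditional distribution.

There is a group $(i,x,j)$ for every $1\le i\le6t$, $x\in L$ and $j\in\mathbb F_q$. Its items are $(i,x,j;a)$ for $a\in\mathbb F_q$.

A *seed* consists of $v\in V$, two vectors $\xi,\zeta\in\mathbb F_q^3$, and two elements $\gamma,\gamma'\in\mathbb F_q$. Given a seed, write $\xi+i\zeta=(z_i,\alpha_i,\alpha_i')$ and $e_i=e(v,z_i)=(x_i,v)$. Define
$$P_i=\{(i,\,x_i,\,\alpha_ia+\alpha_i';\,a):a\in\mathbb F_q\}$$
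if $\alpha_i\ne0$, and $P_i=\emptyset$ otherwise. The item of $P_i$ with last coordinate $a$ has *color* $\pi_{e_i}(a)$ if this is defined, and $\bot_i$ otherwise. The seed also defines the hash function
$$h(c)=\bigl((\gamma c+\gamma')\bmod q\bigr)\bmod72t.$$

We create a scenario for each seed and each map $f$ from a $t$-element subset of $\{0,\dots,72t-1\}$ to $\{1,\dots,6t\}$. For every $i$, it contains the items of $P_i$ whose color $c$ satisfies $f(h(c))=i$. Different sets $P_i$ use different groups, and $a\mapsto\alpha_ia+\alpha_i'$ is injective when $\alpha_i\neq0$. So a scenario has at most one item per group. There are $6t|L|q$ groups, and the number of scenarios is at most
$$Nq^8\binom{72t}{t}(6t)^t\le256N^{17}T.$$
This gives the stated size bounds.

**Value 1.** Let $\psi$ satisfy every edge, and select the item with $a=\psi(x)$ in each group $(i,x,j)$. For any seed, each $P_i$ contains at most one selected item, and its color is $\psi(v)$. Only $i=f(h(\psi(v)))$ can contribute to a scenario, so the load is at most 1.

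**Small value.** Consider any selection, and let $a(i,x,j)$ be the last coordinate of its item in group $(i,x,j)$. Choose a random seed, with $v$ drawn from its marginal distribution and all other entries uniform and independent. The triples $(z_i,\alpha_i,\alpha'_i)$ are uniform and pairwise independent.

First, $P_i$ contains a selected item with probability at least $1/3$. To see this, condition on $v$, $z_i$ and $\alpha_i\ne0$. The number $X$ of selected items in $P_i$ counts the indices $j$ with $\alpha_i\,a(i,x_i,j)+\alpha'_i=j$. Each $j$ is counted with probability $1/q$. Two distinct indices are both counted for at most one of the $q(q-1)$ possible maps. Hence
$$\Pr[X\ge1]\ge\mathbb EX-\mathbb E\binom X2\ge\frac12.$$
Removing the conditioning leaves at least $(1-1/q)/2\ge1/3$.

Second, fix $i\ne i'$. We bound the probability that $P_i$ and $P_{i'}$ contain selected items of the same color. Such a color must lie in $\Sigma$. Given $v,z_i,z_{i'}$, the selected items of groups $(i,x_i,j)$ and $(i',x_{i'},j')$ lie in $P_i$ and $P_{i'}$, respectively, with joint probability at most $1/q^2$. By a union bound, the probability in question is at most
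$$\Pr\bigl[\pi_{e_i}(a(i,x_i,j))\text{ and }\pi_{e_{i'}}(a(i',x_{i'},j'))\text{ are defined and equal}\bigr],\tag{5}$$
where $j$ and $j'$ are now uniform and independent.

Fix $j,j',z_{i'}$. The second expression in (5) then depends only on $v$, and we use it as the label of $v$. Label each $x\in L$ by $a(i,x,j)$. Where these rules give no element of $\Sigma$, use an arbitrary label. The event in (5) implies that this labeling satisfies $e(v,z_i)$. So (5) is at most
$$\frac1{(\log N)^2}+\frac1N\le\frac1{36t}.$$

Now designate the first selected item in each $P_i$ that has one. This choice is independent of $h$. Two distinct colors have the same hash value with probability at most $\lceil q/(72t)\rceil/q\le1/(36t)$. So, for $i\ne i'$, the probability that both sets have designated items and their colors hash to the same value is at most $1/(18t)$.

The number of distinct hash values is at least the number of designated items minus the number of such pairs. Its expectation is therefore at least
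$$\frac{6t}{3}-\frac{(6t)^2}{2}\cdot\frac1{18t}=t.$$
Thus some seed has $t$ designated items with distinct hash values. Let $f$ send each of these values to the index $i$ of its item. The resulting scenario contains all $t$ items, which proves Claim 1.

**Claim 2.** *Suppose that an instance of Problem 2 has $G$ groups, and that each scenario has at most $m$ items, where $m\ge2$. Given $t$, one can build in polynomial time an instance of Problem 1 with $m$ supports per collection, populations in $\{0,1,t\}$, and one collection per group and per nonempty scenario, such that:*

- *a selection of load at most 1 gives an alignment with $2G$ blocks and cost at most 1;*
- *an alignment of cost less than $t$ gives a selection of load less than $t$.*

Give each group a *window* of $q+1$ consecutive units, and identify its items with the $q$ gaps inside. Place the windows side by side, followed by $m$ padding units. All populations not specified below are 0.

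The collection of a group has population $t$ on the first and last units of its window, and one separator between them. The collection of a scenario has population 1 on both units next to each of its items. It has a separator at the right end of each window it uses, except the last. Each populated pair thus has a support of its own. Finally, add separators inside the padding until every collection has exactly $m$ supports.

($\Rightarrow$) Given a selection of load at most 1, place separators at the selected items and between consecutive windows. Each group collection has distance 0. In a scenario collection, different pairs lie in different blocks and at most one pair is split. Its distance is at most 1.

($\Leftarrow$) An alignment of cost less than $t$ has a separator inside every window. Otherwise the two ends of that window would share a block, and its group collection could retain only one of them. Select one separator from each window. Each selected item of a scenario splits a different populated pair, and adds at least 1 to the loss of that collection. So the load is less than $t$, which proves Claim 2.

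**Part (a).** Apply Claim 1 with $t=m$, and replace each scenario by all its subsets of size $m$. Since $m$ is fixed, this takes polynomial time. It preserves both load guarantees. Now apply Claim 2.

**Part (b).** Choose a constant $\kappa>0$ with $(1-\varepsilon)(\kappa+18)<\kappa$, and let $t=\lceil\kappa\ln N/\ln\ln N\rceil$. Then $T=N^{\kappa+o(1)}$, so the construction in Claim 1 takes polynomial time. Apply Claim 2 with $m=2G$. It is then NP-hard to distinguish instances that have an $m$-block alignment of cost at most 1 from instances in which every alignment costs at least $t$. Since $N\le k\le N^{\kappa+18+o(1)}$, for large $N$ we have
$$(1-\varepsilon)\frac{\ln k}{\ln\ln k}\le(1-\varepsilon)(\kappa+18+o(1))\frac{\ln N}{\ln\ln N}<t.$$

**Positive populations.** Replace every population $p$ by $n^2p+1$. A loss $\ell$ becomes a number between $n^2\ell$ and $n^2\ell+n$. The gap shrinks by a factor of at most $1+1/n$, which proves the last assertion. ∎

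## 4 A threshold for the left-to-right case

In Section 2 of [12], the $i$-th supports of all collections are paired with each other, and a support of the alignment may become empty. Let $i_{\mathcal C}(u)$ be the index, counted from the left, of the support of $\mathcal C$ containing $u$.

**Problem 4** (The Ordered Alignment Problem).

**Input**: As in Problem 1.

**Output**: A nondecreasing map $\varphi:U\to\{1,\dots,m\}$ minimizing $\max_{\mathcal C}\,p_{\mathcal C}(\{u:\varphi(u)\ne i_{\mathcal C}(u)\})$.

For fixed $m$, this problem can be solved by enumeration. For unbounded $m$, it is close to representatives selection with two items per group. That problem has a 2-approximation [10], and is as hard to approximate as vertex cover [3]. Our lower bound follows directly from a theorem of Austrin, Guruswami and Håstad [1].

**Theorem 4.** *Problem 4 has a polynomial-time 2-approximation algorithm. When $k$ and $m$ are part of the input, approximation within $2-\varepsilon$ is NP-hard for every $\varepsilon>0$. Exact solution is NP-hard even if all populations are 1. It is also NP-hard for $k=2$, with populations written in binary.*

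*Proof.* Take variables $z(u,i)$ that are nondecreasing in $i$ and nonincreasing in $u$, with $z(u,0)=0$ and $z(u,m)=1$. By linear programming, minimize
$$\max_{\mathcal C}\sum_u p_{\mathcal C}(u)\bigl[1-z(u,i_{\mathcal C}(u))+z(u,i_{\mathcal C}(u)-1)\bigr].$$
This is a relaxation, since $z(u,i)$ may indicate that $\varphi(u)\le i$. Set $\varphi(u)=\min\{i:z(u,i)\ge1/2\}$, which is nondecreasing. If $\varphi(u)\ne i$, then $z(u,i)<1/2$ or $z(u,i-1)\ge1/2$. The bracket is therefore at least $1/2$ for every moved unit, and the ratio is at most 2.

For the lower bounds, arrange units in the order $w_0,x_1,w_1,\dots,x_r,w_r$, and let $m=r+1$. For $\tau\in\{0,1\}^r$, let $\mathcal C_\tau$ put $w_j$ in support $j+1$ and $x_j$ in support $j+\tau_j$. All input collections will have this form.

Given $\varphi$, let $\theta_j=1$ if $\varphi(x_j)=j+1$, and $\theta_j=0$ otherwise. If $\theta_j\ne\tau_j$, then $\varphi$ moves $x_j$ in $\mathcal C_\tau$. So replacing $\varphi$ by $\mathcal C_\theta$ increases no cost, and the optimum is
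$$\min_{\theta\in\{0,1\}^r}\ \max_{\mathcal C_\tau}\ \sum_{j:\,\theta_j\ne\tau_j}p_{\mathcal C_\tau}(x_j).\tag{6}$$
With unit populations, (6) is the binary closest string problem, which is NP-hard [7]. With the two strings $0^r$ and $1^r$ and common populations, it is number partitioning, which is NP-hard [9].

Finally, for every fixed $g\ge1$ and CNF formulas with $2g+1$ literals per clause, the following two cases are NP-hard to distinguish [1]: some assignment makes at least $g$ literals of every clause true, or the formula is unsatisfiable.

Discard clauses that contain a variable and its negation, which preserves both cases. For each remaining clause, take a string $\tau$ that makes all its literals true. Let $p_{\mathcal C_\tau}(x_j)$ be the number of occurrences of variable $j$ in the clause. The sum in (6) then counts the literals of the clause that $\theta$ makes false. The optimum is at most $g+1$ in the first case and equals $2g+1$ in the second. The ratio $(2g+1)/(g+1)$ tends to 2. ∎

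## 5 Conclusion

Aligning collections on a line is NP-hard under either rule for pairing supports. Unless P = NP, the approximation threshold under optimal pairing is $m$ for each fixed $m\ge2$, and $(1+o(1))\ln k/\ln\ln k$ for unbounded $m$. Under left-to-right pairing with unbounded $m$, it is 2.

Two cases remain open here. Our inapproximability proofs use different populations in different collections, so an approximation scheme may exist on a line when the populations coincide. Also, the algorithms of Section 2 may return more than $m$ blocks. If the output is limited to $m$ blocks, Theorem 3(b) still applies, but we have no matching upper bound.
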